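# Von Neumann Type Inequalities for Nonexpansive Mappings and Halpern's Iteration with Oscillating Anchors in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We prove that von Neumann's inequality, for real polynomials of degree less than $N$, holds for odd nonexpansive mappings of a Hilbert space with a constant of order $N^{1/6}$. This order is optimal in infinite dimensions. For nonexpansive mappings that merely fix the origin we obtain the upper bound $O(N^{1/4}(\log N)^{1/2})$. The same method applies to Halpern's iteration with coefficients $1/n$ and nonconvergent anchors. There we estimate the error caused by the anchors uniformly over all nonexpansive mappings, odd or not, with a fixed point in a given ball. For relatively compact anchor sequences in an infinite-dimensional space, a Fourier condition is necessary and sufficient for this error to tend to zero. For bounded, independent, centered perturbations in a finite-dimensional subspace, the error is almost surely $O((\log n/n)^{1/3})$, and the exponent $1/3$ is optimal if the ambient space is infinite-dimensional. We apply these results to generalized split feasibility problems with a constant step size.

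*Keywords:* Nonexpansive mapping, von Neumann inequality, Halpern iteration, Wiener–Wintner theorem, strong convergence, split feasibility problem

*2020 Mathematics Subject Classification:* 47H09, 47H25, 47J26

## 1. Introduction

Let $H$ be a real Hilbert space. A mapping $T:H\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$, and *odd* if $T(-x)=-Tx$ for all $x$. We write $F(T)$ for its fixed point set. Given *anchors* $u_1,u_2,\ldots\in H$, Halpern's iteration [9] with the classical coefficients is

$$x_1=u_1,\qquad x_{n+1}=\frac1{n+1}u_{n+1}+\frac n{n+1}Tx_n.\tag{1}$$

We denote by $\{y_n\}$ the sequence obtained when every anchor equals $u$. Wittmann [18] proved that if $F(T)\ne\emptyset$, then $y_n$ converges strongly to the metric projection $P_{F(T)}u$. Akashi, Kimura and Takahashi [1] extended this theorem to generalized split feasibility problems. They also allowed the anchors to move, provided that $u_n\to u$.

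A linear mapping needs much less than $u_n\to u$. If $T$ is linear and $u_k=u+a_kv$, then $x_n-y_n=\frac1n\sum_{k=1}^na_kT^{n-k}v$. Von Neumann's inequality [12],

$$\Big\|\sum_{k=0}^{N-1}a_kT^kx\Big\|\le\max_{|\zeta|=1}\Big|\sum_{k=0}^{N-1}a_k\zeta^k\Big|\,\|x\|,\tag{2}$$

turns cancellation in the anchors into an error bound valid for all linear nonexpansive $T$ at once. For random signs $a_k$ the bound is $O((\log n/n)^{1/2})$, by Salem and Zygmund [15]. See [2, 11] for the linear theory of such modulated averages.

The situation is different for nonlinear mappings. Analyses of stochastic Halpern schemes, such as those of Bravo and Contreras [6] and Pischke and Powell [13], fix the mapping in advance and control the expected size of the errors. They do not exploit cancellation in deterministic anchors, nor cover a mapping that depends on the whole anchor sequence. As for (2), the triangle inequality gives it with an additional factor $N^{1/2}$ whenever $T0=0$. We know of no earlier improvement of this factor.

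In this paper we measure how much cancellation survives nonlinearity. We first show that, in infinite dimensions, the best additional factor in (2) for odd nonexpansive mappings has exact order $N^{1/6}$. Assuming only $T0=0$, we place it between constant multiples of $N^{1/6}$ and $N^{1/4}(\log N)^{1/2}$; we do not determine its order in that case.

We then study (1) without assuming oddness. For relatively compact anchors, the condition

$$\lim_{n\to\infty}\ \max_{|\zeta|=1}\Big\|\frac1n\sum_{k=1}^n\zeta^k(u_k-u)\Big\|=0,\tag{3}$$

with the norm taken in the complexification of $H$, implies that $x_n-y_n\to0$ uniformly over all nonexpansive mappings with a fixed point in a given ball about $u$. The converse holds in infinite dimensions. For anchors perturbed by random signs in an infinite-dimensional space, we show that the worst error is $n^{-1/3}$ up to logarithmic factors, in contrast with the linear exponent $1/2$. Finally we return to the split feasibility problem of [1].

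The upper bounds rest on one observation. The shifted sums $\sum_ka_kx_{k+s}$ are small on average over $s$, and nonexpansiveness prevents their norms from changing quickly with $s$. The control of $\langle T^kx,T^{k+h}x\rangle$ as $k$ varies goes back to Baillon [4] and Brézis and Browder [7], and averaging over shifts is a device of van der Corput.

## 2. Preliminaries

The letters $C$ and $c$ denote positive absolute constants, and $C_d$ denotes a constant depending only on $d$. Their values may change between occurrences. Intervals are intervals of integers. For a nonexpansive $T$ put

$$K(x,y)=\|x-y\|^2-\|Tx-Ty\|^2\ge0.$$

For $x,y,x',y'\in H$ and real $k,l$, expansion gives

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\tag{4}$$

$$2\langle x-y,x'-y'\rangle=\|x-y'\|^2+\|y-x'\|^2-\|x-x'\|^2-\|y-y'\|^2,\tag{5}$$

$$kl\|x-y\|^2=\|kx-ly\|^2+(l-k)(k\|x\|^2-l\|y\|^2),\tag{6}$$

$$k\|x\|^2-l\|y\|^2=\langle kx-ly,x+y\rangle+(l-k)\langle x,y\rangle.\tag{7}$$

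For a finitely supported scalar sequence $a$ on $\mathbb Z$, let $\hat a(\zeta)=\sum_ka_k\zeta^k$ and $\|a\|_*=\max_{|\zeta|=1}|\hat a(\zeta)|$. If $a$ is real, Parseval's identity gives $\sum_ka_k^2\le\|a\|_*^2$ and

$$\sum_{s\in\mathbb Z}\Big\|\sum_ka_kz_{k+s}\Big\|^2\le\|a\|_*^2\sum_k\|z_k\|^2\tag{8}$$

for every square summable sequence $\{z_k\}$ in a Hilbert space.

If $\{x_n\}$ and $\{x_n'\}$ are generated by (1) from anchors $\{u_n\}$ and $\{u_n'\}$, induction gives

$$\|x_n-x_n'\|\le\frac1n\sum_{k=1}^n\|u_k-u_k'\|.\tag{9}$$

We shall use the following results.

**Lemma 2.1 (Lieder [10]).** *If $T$ is nonexpansive and $z\in F(T)$, then $\|y_n-Ty_n\|\le2\|u-z\|/n$ for all $n\ge1$.*

**Lemma 2.2 (Azuma [3]).** *If $\xi_1,\ldots,\xi_m$ are real martingale differences with $|\xi_k|\le\alpha_k$ for constants $\alpha_k$, then for $t>0$ the probability that $|\sum_k\xi_k|>t(\sum_k\alpha_k^2)^{1/2}$ is at most $2e^{-t^2/2}$.*

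**Lemma 2.3 (Rudin–Shapiro; see [14]).** *For every $M\ge1$ there are signs $\epsilon_1,\ldots,\epsilon_M$ such that $|\sum_{t=1}^M\epsilon_t\zeta^t|\le5\sqrt M$ whenever $|\zeta|=1$.*

**Lemma 2.4.** *Let $\{x_k\}$ and $\{x_k'\}$ be families in $H$ such that $\|x_k'\pm x_l'\|\le\|x_k\pm x_l\|$ for all $k,l$ and both signs. Then there is an odd nonexpansive $T:H\to H$ with $Tx_k=x_k'$ for all $k$.*

**Proof.** The assignment $\pm x_k\mapsto\pm x_k'$ is well defined and nonexpansive. The Kirszbraun–Valentine theorem [17] extends it to a nonexpansive $T_0:H\to H$. Take $Tx=(T_0x-T_0(-x))/2$. □

## 3. Main results

We begin with the nonlinear form of (2).

**Theorem 3.1.** *Let $T:H\to H$ be nonexpansive with $T0=0$. Let $x\in H$, let $N\ge2$, and let $a$ be a real sequence supported in $[0,N)$. Then*

$$\Big\|\sum_{k=0}^{N-1}a_kT^kx\Big\|\le CN^{1/4}(\log N)^{1/2}\|a\|_*\|x\|.$$

*If $T$ is odd, then*

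$$\Big\|\sum_{k=0}^{N-1}a_kT^kx\Big\|\le CN^{1/6}\|a\|_*\|x\|.$$

**Proof.** By rescaling, assume $\|x\|=\|a\|_*=1$. In this proof put $x_k=T^kx$ and

$$\Delta(k,l)=\langle x_k,x_l\rangle-\langle x_{k+1},x_{l+1}\rangle,\qquad D_k=\Delta(k,k)\qquad(k,l\ge0).$$

Set $D_k=0$ for $k<0$. Then $D_k\ge0$ and $\sum_kD_k\le1$. Moreover,

$$2\Delta(k,l)=D_k+D_l-K(x_k,x_l).$$

For $h\ge0$ the sum $\sum_kK(x_k,x_{k+h})$ telescopes and is at most $4$. Hence

$$\sum_k|\Delta(k,k+h)|\le3.\tag{10}$$

If $T$ is odd, we also have $2\Delta(k,l)=K(x_k,-x_l)-D_k-D_l$, and so

$$2|\Delta(k,l)|\le D_k+D_l.\tag{11}$$

For a real sequence $b$ supported in $[0,N)$ and $s\ge0$, put $q_s=\sum_kb_kx_{k+s}$. Telescoping gives

$$\|q_0\|^2=\|q_s\|^2+\sum_{k,l\ge0}\Delta(k,l)G_s(k,l),\qquad G_s(k,l)=\sum_{j=0}^{s-1}b_{k-j}b_{l-j}.\tag{12}$$

*The general case.* Take $b=a$. By (8), applied to $x_0,\ldots,x_{2N-2}$, some $s\in[0,N)$ satisfies $\|q_s\|^2\le2$. For an interval $J\subset[0,N)$ put $r_J(h)=\sum_{k\in J}a_ka_{k+h}$. From (10) and (12),

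$$\|q_0\|^2\le2+3\sum_{|h|<N}\max_J|r_J(h)|.$$

By (8), $\sum_hr_J(h)^2\le\sum_{k\in J}a_k^2$. We now use the Rademacher–Menshov argument. The dyadic subintervals of $[0,N)$ have at most $\nu=1+\lfloor\log_2N\rfloor$ different lengths, and every $J$ is a disjoint union of at most $2\nu$ of them. Thus

$$\sum_h\max_Jr_J(h)^2\le2\nu\sum_{J\text{ dyadic}}\sum_hr_J(h)^2\le2\nu^2.$$

The Cauchy–Schwarz inequality yields $\|q_0\|^2\le2+6\nu\sqrt N$, which proves the first assertion.

*The odd case.* We use a decomposition of Calderón–Zygmund type. Let $m$ be the least integer with $N\le8^m$. For $0\le i\le m$ define

$$E_i=\Big\{k\in\mathbb Z:\sum_{j=0}^{4^i-1}D_{k+j}>2^{-i}\Big\},\qquad\chi_i(k)=\max\{0,1-4^{-i}\operatorname{dist}(k,E_i)\},$$

with $\chi_i=0$ if $E_i$ is empty. Since $E_0=\emptyset$, the functions

$$\phi_i=(1-\chi_i)\chi_{i+1}\cdots\chi_m$$

sum to $1$. Each $\phi_i$ takes values in $[0,1]$, vanishes on $E_i$, and has Lipschitz constant at most $2\cdot4^{-i}$.

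Fix $i$, and put $L=4^i$, $b=a\phi_i$ and $\Sigma=\operatorname{supp}b+[0,L)$. We claim that

$$|\Sigma|\le34\cdot8^i.\tag{13}$$

This is clear for $i=m$. For $i<m$, take a maximal subset of $E_{i+1}$ whose points are at least $4^{i+1}$ apart. It has at most $2^{i+1}$ points, because $\sum_kD_k\le1$. Therefore $\operatorname{supp}\chi_{i+1}$ is covered by at most $2^{i+1}$ intervals of length $4^{i+2}$, and (13) follows.

Put $\psi_j(k)=\phi_i(k-j)-\phi_i(k-j+1)$, so that $|\psi_j|\le2/L$. For $0\le s<L$ and any square summable $\{z_k\}$,

$$\sum_kb_kz_{k+s}=\sum_ka_k(\phi_iz)_{k+s}+\sum_{j=1}^{L-1}\mathbf 1_{\{j\le s\}}\sum_ka_k(\psi_jz)_{k+s}.$$

Minkowski's inequality and (8) now give

$$\sum_{s=0}^{L-1}\Big\|\sum_kb_kz_{k+s}\Big\|^2\le9\sum_k\|z_k\|^2.\tag{14}$$

Taking $z_k=x_k$ on $\Sigma$ and $z_k=0$ elsewhere, we find $s\in[0,L)$ with $\|q_s\|^2\le9|\Sigma|/L\le C2^i$.

For this $s$, the matrix $V=(b_{k-j})_{0\le j<s,\,k\in\mathbb Z}$ has operator norm at most $3$ by (14), and $G_s=V^*V$. The $k$th row of $G_s$ is therefore of $\ell^2$ norm at most $3\beta_k$, where $\beta_k^2=\sum_{j=0}^{s-1}b_{k-j}^2$. This row is supported in $\Sigma$. Since $b$ vanishes on $E_i$,

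$$\sum_kD_k\beta_k^2=\sum_kb_k^2\sum_{j=0}^{s-1}D_{k+j}\le2^{-i}.$$

Using (11) and the symmetry of $G_s$, we obtain

$$\Big|\sum_{k,l}\Delta(k,l)G_s(k,l)\Big|\le\sum_kD_k\sum_l|G_s(k,l)|\le3|\Sigma|^{1/2}\sum_kD_k\beta_k\le3|\Sigma|^{1/2}2^{-i/2}\le C2^i.$$

By (12), $\|\sum_ka_k\phi_i(k)x_k\|\le C2^{i/2}$. Summing over $i$ gives $\|\sum_ka_kx_k\|\le C2^{m/2}\le CN^{1/6}$. □

The second estimate has the optimal order. Our example uses the mutually unbiased bases of Wootters and Fields [19].

**Theorem 3.2.** *Let $H$ be infinite-dimensional. For every $N\ge2$ there are an odd nonexpansive $T:H\to H$, a point $x\ne0$ and a nonzero real sequence $a$ supported in $[0,N)$ such that*

$$\Big\|\sum_{k=0}^{N-1}a_kT^kx\Big\|\ge cN^{1/6}\|a\|_*\|x\|.$$

**Proof.** For $N<16$, take $T=I$ and $a$ supported at $0$. Otherwise let $M=\lfloor(N/2)^{1/3}\rfloor$ and choose a prime $p$ with $M^2<p\le2M^2$. Then $p$ is odd and $Mp\le N$.

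Let $(\cdot,\cdot)$ be the Hermitian product on $\mathbb C^p$, and regard $\mathbb C^p$, with the product $\operatorname{Re}(\cdot,\cdot)$, as a subspace of $H$. With $\omega=e^{2\pi\mathrm i/p}$ define

$$f_{t,k}=p^{-1/2}\big(\omega^{tj^2+kj}\big)_{j=0}^{p-1}\qquad(0\le t\le M,\ k\in\mathbb Z).$$

The number $(f_{t,k},f_{t',l})$ depends only on $t-t'$ and $k-l$. It vanishes if $t=t'$ and $p\nmid k-l$. If $t\ne t'$, it is a normalized quadratic Gauss sum, of modulus $p^{-1/2}$.

Let $\psi(k)=\max\{0,1-|2k/p-1|\}$, take the signs of Lemma 2.3, and put

$$g_k=\epsilon_t\,\psi(k-(t-1)p)\,f_{t,k}\qquad\big((t-1)p\le k\le tp,\ 1\le t\le M\big).$$

The definitions agree at multiples of $p$, where $g_k=0$. As $\psi$ is $2/p$-Lipschitz, for distinct $k,l\in[0,Mp)$ we have

$$|\langle g_k,g_l\rangle-\langle g_{k+1},g_{l+1}\rangle|\le4p^{-3/2}\le\frac4{Mp}.$$

Add to the $g_k$ mutually orthogonal vectors, all orthogonal to $\mathbb C^p$, to obtain points $x_k$ with $\|x_k\|^2=5-4k/(Mp)$ for $0\le k\le Mp$. This is possible because $\|g_k\|\le1$. The preceding estimate gives

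$$\|x_{k+1}\pm x_{l+1}\|\le\|x_k\pm x_l\|\qquad(0\le k,l<Mp).$$

By Lemma 2.4, there is an odd nonexpansive $T$ with $x_k=T^kx_0$ for $k\le Mp$.

Put $\alpha_k=\sqrt p\,(g_k,f_{0,0})$ for $0\le k<Mp$. Then $|\alpha_k|=\|g_k\|$, so $\sum_k|\alpha_k|^2\ge cMp$. Also

$$\hat\alpha(\zeta)=p^{-1/2}\sum_{j=0}^{p-1}\hat\psi(\zeta\omega^j)\sum_{t=1}^M\epsilon_t\,\omega^{tj^2}\zeta^{(t-1)p}.$$

The inner sum has modulus at most $5\sqrt M$. The second differences of $\psi$ have $\ell^1$ norm at most $8/p$, so

$$|\hat\psi(\zeta)|\le\min\Big\{p,\frac8{p|1-\zeta|^2}\Big\}.$$

It follows that $\sum_j|\hat\psi(\zeta\omega^j)|\le Cp$, and hence $\|\alpha\|_*\le C\sqrt{Mp}$.

Let $a$ be whichever of $\operatorname{Re}\alpha$ and $\operatorname{Im}\alpha$ has the larger $\ell^2$ norm. Then $\|a\|_*\le\|\alpha\|_*$ and $a_k=\sqrt p\,\langle x_k,v\rangle$, where $v$ is the unit vector $f_{0,0}$ or $\mathrm if_{0,0}$. Consequently

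$$\Big\|\sum_ka_kx_k\Big\|\ge p^{-1/2}\sum_ka_k^2\ge cM\sqrt p\ge c\sqrt M\,\|a\|_*.$$

Since $\|x_0\|=\sqrt5$ and $M\ge cN^{1/3}$, the theorem follows. □

We turn to the iteration (1). In the rest of this section $e_k=u_k-u$ and $\|e_k\|\le1$. Define

$$\mathcal E_n=\sup_T\|x_n-y_n\|,$$

where $T$ ranges over all nonexpansive mappings of $H$ that have a fixed point within distance $1$ of $u$. Other bounds reduce to these by rescaling. In the proofs we translate so that $u=0$.

**Lemma 3.3.** *Suppose that $e_k=\sum_{i=1}^da_k^iv_i$ with $v_1,\ldots,v_d$ orthonormal. Fix integers $1\le L\le n$, and set $a_k^i=0$ for $k\notin[1,n]$. With $J$ ranging over intervals of length at most $L$, put*

$$\sigma=\max_{i,J}\|a^i\mathbf 1_J\|_*,\qquad\kappa(h)=\max_{i,j,J}\Big|\sum_{k\in J}a_k^ia_{k+h}^j\Big|,\qquad\theta=\sigma+\frac1L\sum_{|h|\le L}\kappa(h).$$

*Then $\mathcal E_n\le C_d\,(L/n+\theta/L)$.*

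**Proof.** Fix an admissible $T$ and put $\Lambda=L+n\theta/L$. Setting $e_k=0$ outside $[1,n]$ does not change $x_n$. If $z\in F(T)$ and $\|z\|\le1$, then $x_k,y_k,Tx_k,Ty_k$ all lie within distance $2$ of $z$, so their norms are at most $3$.

For $k\ge1$ put

$$Y_k=ky_k,\qquad Z_k=k(x_k-y_k),\qquad W_k=k(Tx_k-Ty_k),$$

and let $Z_k=W_k=0$ for $k\le0$. For all $k$ we have $Z_{k+1}=W_k+e_{k+1}$ and $\|W_k\|\le\|Z_k\|$. Lemma 2.1 gives

$$\|Y_{k+1}-Y_k\|=k\|Ty_k-y_k\|\le2.$$

Define

$$R=\sup_k\|Z_k\|,\qquad Q=\max_{|s|\le L}\ \max_J\Big|\sum_{k\in J}\langle e_k,Z_{k+s}\rangle\Big|,$$

where $J$ now ranges over all intervals. By (4), $\|Z_{k+1}\|^2\le\|Z_k\|^2+2\langle e_{k+1},Z_{k+1}\rangle$. Thus

$$R^2\le2Q,\tag{15}$$

and it suffices to prove $Q\le C_d\Lambda^2$.

*Step 1.* Put $\Delta(k,l)=\langle Z_k,Z_l\rangle-\langle W_k,W_l\rangle$. We show that

$$\sum_k|\Delta(k,k+h)|\le C_d(Q+\Lambda^2)\qquad(|h|\le L).\tag{16}$$

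By symmetry assume $h\ge0$. Only $k\ge1$ contributes. Let each of $w$ and $w'$ range over the two sequences $x$ and $y$. Put $\iota=1$ if $w=x$ and $\iota=0$ if $w=y$, and define $\iota'$ likewise. Write

$$\xi_k=kw_k-(k+h)w'_{k+h}=(Y_k-Y_{k+h})+\iota Z_k-\iota'Z_{k+h},$$

$$g_k=\iota e_k-\iota'e_{k+h},\qquad\tau_k(w)=k\|w_k\|^2-k\|Tw_k\|^2.$$

Note that $\|\xi_k\|\le2L+2R$ and $kTw_k=(k+1)w_{k+1}-\iota e_{k+1}$. By (5) and then (6),

$$\begin{aligned}2|\Delta(k,k+h)|&\le\sum_{w,w'}k(k+h)K(w_k,w'_{k+h})\\&=\sum_{w,w'}\big(\|\xi_k\|^2-\|\xi_{k+1}-g_{k+1}\|^2\big)+2h\sum_w\big(\tau_k(w)-\tau_{k+h}(w)\big).\end{aligned}\tag{17}$$

We sum (17) over $1\le k\le m$. By (4), each pair $(w,w')$ contributes to the first part at most

$$\|\xi_1\|^2+2\sum_{k=2}^{m+1}\langle g_k,\xi_k\rangle.$$

In the last sum, the terms involving $Z$ total at most $4Q$. For the remaining terms, the sequence $Y_k-Y_{k+h}$ has norm at most $2L$ and increments of norm at most $4$. Sums of $e_k$ over intervals of length at most $L$ have norm at most $\sqrt d\,\sigma$. Treating $e_k$ and $e_{k+h}$ separately, and summing by parts on at most $2n/L$ such intervals, we bound these terms by $C_dn\sigma\le C_d\Lambda^2$.

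For the second part of (17), we have

$$\sum_{k=1}^m(\tau_k-\tau_{k+h})=\sum_{k=1}^h\tau_k-\sum_{k=m+1}^{m+h}\tau_k.$$

For any $r\ge1$,

$$\sum_{k=r}^{r+h-1}\tau_k=r\|w_r\|^2-(r+h)\|w_{r+h}\|^2+\sum_{k=r}^{r+h-1}\big((k+1)\|w_{k+1}\|^2-k\|Tw_k\|^2\big).$$

By (7), the first difference has modulus at most $6(2L+2R)+9L$, and each summand has modulus at most $15$. The second part of (17) therefore contributes at most $CL(L+R)$. These bounds do not depend on $m$, and with (15) they give (16).

*Step 2.* Split $[1,n]$ into $M\le2n/L$ consecutive blocks of length $L$, the last possibly shorter. Fix an index $i$ and a block $I$, and put

$$b=a^i\mathbf 1_I,\qquad q_s=\sum_kb_kZ_{k+s},\qquad\eta_s=\sum_kb_ke_{k+s},\qquad\mu_{i,I}=\max_{|s|\le L}\|q_s\|.$$

Applying (8) to the restriction of $Z$ to $I'=I+[-L,L]$ gives

$$\min_{|s|\le L}\|q_s\|^2\le2\sigma^2R^2.$$

Also $\|\eta_s\|\le\sqrt d\,\kappa(s)$, so $\sum_{|s|\le L}\|\eta_s\|\le\sqrt d\,L\theta$. Since $q_{s+1}-\eta_{s+1}=\sum_kb_kW_{k+s}$,

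$$\|q_s\|^2-\|q_{s+1}\|^2=\sum_{k,l}b_{k-s}b_{l-s}\Delta(k,l)-2\langle q_{s+1},\eta_{s+1}\rangle+\|\eta_{s+1}\|^2.$$

Sum this identity between the points of $[-L,L]$ at which $\|q_s\|$ is least and greatest. The resulting coefficient of $\Delta(k,k+h)$ is a sum of $a_r^ia_{r+h}^i$ over a subinterval of $I$. It has modulus at most $\kappa(h)$, and vanishes unless $k\in I'$ and $|h|<L$. Hence

$$\mu_{i,I}^2\le2\sigma^2R^2+\sum_{|h|<L}\kappa(h)\sum_{k\in I'}|\Delta(k,k+h)|+2\sqrt d\,L\theta\,\mu_{i,I}+dL^2\theta^2.$$

The third term is at most $\frac12\mu_{i,I}^2+2dL^2\theta^2$. Each integer lies in at most three of the sets $I'$. Summing over $I$ and using (15), (16) and $M\theta\le2\Lambda$, we get

$$\Big(\sum_I\mu_{i,I}\Big)^2\le M\sum_I\mu_{i,I}^2\le C_d(M^2\theta^2+ML\theta)(Q+\Lambda^2)\le C_d\Lambda^2(Q+\Lambda^2).\tag{18}$$

*Step 3.* A subinterval of $[1,n]$ consists of whole blocks and at most $2L$ further points. Therefore

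$$Q\le\sum_{i,I}\mu_{i,I}+2LR.$$

By (15) and (18), $Q^2\le C_d\Lambda^2(Q+\Lambda^2)$, and so $Q\le C_d\Lambda^2$. □

The first consequence concerns deterministic anchors. Put

$$\delta_n=\frac1n\max_{m\le n}\ \max_{|\zeta|=1}\Big\|\sum_{k=1}^m\zeta^ke_k\Big\|.$$

Then $\delta_n\le1$, and (3) is equivalent to $\delta_n\to0$.

**Theorem 3.4.** *Suppose that $\|e_k\|\le1$ for all $k$.*

(i) *If the $e_k$ lie in a $d$-dimensional subspace, then $\mathcal E_n\le C_d\,\delta_n^{1/3}$.*

(ii) *If $\{e_k\}$ is relatively compact and (3) holds, then $\mathcal E_n\to0$.*

(iii) *If $H$ is infinite-dimensional and $\mathcal E_n\to0$, then (3) holds.*

**Proof.** (i) Write $\delta=\delta_n$. For $k\le n$ we have $\|e_k\|\le2n\delta$. If $n\delta^{1/3}<1$, the assertion follows from (9).

Otherwise, in Lemma 3.3 take $L=\lceil n\delta^{1/3}\rceil$. Then $\sigma\le2n\delta$ and $\|a^j\|_*\le n\delta$. Partition $\mathbb Z$ into blocks $I$ of length $l=\lceil n\delta^{2/3}\rceil$, and put $r_I^{ij}(h)=\sum_{k\in I}a_k^ia_{k+h}^j$. An interval of length at most $L$ consists of at most $L/l$ blocks and at most $2(l-1)$ further points. Thus

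$$\kappa(h)\le2(l-1)+\Big(\frac Ll\sum_{i,j,I}r_I^{ij}(h)^2\Big)^{1/2}.$$

By (8), $\sum_h\sum_{i,j,I}r_I^{ij}(h)^2\le dn^3\delta^2$. The Cauchy–Schwarz inequality gives

$$\frac1L\sum_{|h|\le L}\kappa(h)\le6(l-1)+\Big(\frac{3dn^3\delta^2}l\Big)^{1/2}\le C_dn\delta^{2/3}.$$

So $\theta\le C_dn\delta^{2/3}$, and Lemma 3.3 proves (i).

(ii) Given $\varepsilon>0$, choose a subspace $E$ of finite dimension $d$ with $\|e_k-P_Ee_k\|\le\varepsilon$ for all $k$. Replacing $e_k$ by $P_Ee_k$ does not increase $\delta_n$. By (9) and (i), $\mathcal E_n\le\varepsilon+C_d\delta_n^{1/3}$. Let $n\to\infty$ and then $\varepsilon\to0$.

(iii) Choose an orthogonal operator $V$ on $H$ with $V^2=-I$. For the orthogonal operators $T_\pm=(\cos t)I\pm(\sin t)V$,

$$n\|x_n-y_n\|=\Big\|\sum_{k=1}^n(\cos kt)e_k\mp V\sum_{k=1}^n(\sin kt)e_k\Big\|.$$

The mean of the squares of these two numbers is $\|\sum_{k\le n}\zeta^ke_k\|^2$, where $\zeta=\exp(\mathrm it)$. Hence the maximum in (3) is at most $\mathcal E_n$. □

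Compactness cannot simply be dropped from (ii). An orthonormal sequence $\{e_k\}$ satisfies (3), but a linear contraction with $Te_k=e_{k+1}$ gives $x_n-y_n=e_n$. We do not claim that the exponent in (i) is optimal.

For random anchors we can determine the exponent. If the $e_k$ are independent and centered and $T$ is fixed in advance, then $Z_{k+1}=W_k+e_{k+1}$ gives $\mathbb E\|x_n-y_n\|^2\le1/n$. The worst case over $T$ is larger by a power of $n$.

**Theorem 3.5.**

(i) *Let $e_1,e_2,\ldots$ be independent, centered random vectors in the unit ball of a fixed $d$-dimensional subspace of $H$. Then almost surely, for all large $n$,*

$$\mathcal E_n\le C_d\,n^{-1/3}(\log n)^{1/3}.$$

(ii) *Let $H$ be infinite-dimensional, and let $e_k=a_kv$, where $\|v\|=1$ and the $a_k$ are independent symmetric signs. Then almost surely, for all large $n$,*

$$\mathcal E_n\ge c\,n^{-1/3}(\log n)^{-1/6}.$$

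**Proof.** (i) In Lemma 3.3 take $L=\lceil(n^2\log n)^{1/3}\rceil$. For $h\ne0$, the products $a_k^ia_{k+h}^j$, ordered by $k$, are martingale differences bounded by $1$. Apply Lemma 2.2 with $t=4\sqrt{\log n}$ to their sums over intervals of length at most $L$. Apply it also to the real and imaginary parts of $\sum_{k\in J}a_k^i\zeta^k$ at all $n^2$th roots of unity.

There are at most $C_dn^4$ sums. Outside an event of probability $C_dn^{-4}$, each has modulus at most $4\sqrt{L\log n}$. Passing from an arbitrary $\zeta$ to the nearest root of unity changes a sum by at most $\pi$. Since $\kappa(0)\le L$, we obtain $\theta\le C\sqrt{L\log n}$. Lemma 3.3 and the Borel–Cantelli lemma prove (i).

(ii) We prescribe the iterates and then interpolate a mapping. Let $\{v_i\}_{i\in\mathbb Z}$ be orthonormal with $v_0=v$. On their closed span let $U$ be the shift $Uv_i=v_{i+1}$, and let $\|f\|_\infty=\sup_i|\langle f,v_i\rangle|$. Put

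$$L=\lceil C_0(n^2\log n)^{1/3}\rceil,\qquad m=\lfloor n/2\rfloor,\qquad\rho=1-\frac1n,\qquad\beta=\frac1{320}.$$

The absolute constant $C_0$ will be chosen below. We take $n$ so large that

$$L<m,\qquad m\ge2n/5,\qquad\rho^{-2L}\le2,\qquad\rho^{2n}\ge1/8,\qquad\rho^{-2}\le1+3/n.$$

Let $\psi(i)=\max\{0,1-|i|/L\}$ and $\gamma_k=\beta\max\{0,k-m\}/L$. Define

$$X_k=\sum_i\rho^i\big(\mathbf 1_{[0,k)}(i)+\gamma_k\psi(i)\big)a_{k-i}v_i\qquad(1\le k\le n),$$

$$R_k=\sum_i\rho^i\big(\gamma_{k+1}\psi(i+1)-\gamma_k\psi(i)\big)a_{k-i}v_i\qquad(1\le k<n).$$

Only signs with positive index have nonzero coefficients, and $R_k=0$ for $k<m$. Comparing coordinates shows that

$$X_1=a_1v,\qquad X_{k+1}=a_{k+1}v+\rho U(X_k+R_k).\tag{19}$$

Put $x_k=X_k/k$ and $r_k=R_k/k$. We shall find an odd nonexpansive $T$ with $Tx_k=\rho U(x_k+r_k)$ for $k<n$.

*Deterministic estimates.* Let $S_1=\sum_{i\ge0}\rho^{2i}\psi(i)$ and $S_2=\sum_i\rho^{2i}\psi(i)^2$. Then $S_1\le L$ and $cL\le S_2\le4L$. For $m\le k\le n$,

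$$\|X_k\|^2=\sum_{i=0}^{k-1}\rho^{2i}+2\gamma_kS_1+\gamma_k^2S_2\ge\frac n{20}+c\gamma_k^2L.\tag{20}$$

For $m\le k<n$ we have $\gamma_{k+1}-\gamma_k=\beta/L$ and $\gamma_{k+1}\le\beta n/L$. Hence

$$\begin{aligned}\|X_k+R_k\|^2-\|X_k\|^2&=-2\rho^{-2}\gamma_{k+1}+2S_1(\rho^{-2}\gamma_{k+1}-\gamma_k)+S_2(\rho^{-2}\gamma_{k+1}^2-\gamma_k^2)\\&\le-2\gamma_{k+1}+8\beta+20\beta\gamma_{k+1}\le\frac1{40}.\end{aligned}$$

With (20), this gives

$$\|x_k+r_k\|^2\le\Big(1+\frac1{2n}\Big)\|x_k\|^2\qquad(1\le k<n).\tag{21}$$

In particular $\|r_k\|\le3\|x_k\|$. Furthermore, $\|X_k\|_\infty\le2(1+\gamma_k)$ and $\|R_k\|_\infty\le2(1+\gamma_k)/L$. So (20) yields

$$\|x_k\|_\infty\le CL^{-1/2}\|x_k\|,\qquad\|r_k\|_\infty\le CL^{-3/2}\|x_k\|\qquad(m\le k<n),\tag{22}$$

with $C$ independent of $C_0$.

*Random estimates.* Let $k\ne l$, $f\in\{x_k,r_k\}$ and $g\in\{x_l,r_l\}$. Then $\langle f,g\rangle$ is a combination of the products $a_{k-i}a_{l-i}$, with deterministic coefficients of $\ell^2$ norm at most $\|f\|_\infty\|g\|$. Ordered by decreasing $i$, these products are martingale differences. By Lemma 2.2, outside an event of probability at most $8n^{-6}$,

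$$|\langle f,g\rangle|\le4\sqrt{\log n}\,\|f\|_\infty\|g\|\tag{23}$$

for all such choices. Assume from now on that (23) holds.

*Interpolation.* Let $k,l<n$ be distinct with $k\ge m$, and put $S=\|x_k\|^2+\|x_l\|^2$. By (22) and (23), $|\langle x_k,x_l\rangle|\le C\sqrt{\log n/L}\,S$. Thus $\|x_k\pm x_l\|^2\ge S/2$ for large $n$. Since $r_l=0$ when $l<m$, the same estimates give

$$|\langle r_k,x_l\rangle|+|\langle x_k,r_l\rangle|+|\langle r_k,r_l\rangle|\le C\sqrt{\log n}\,L^{-3/2}S\le\frac S{4n},$$

provided $C_0$ is large enough. Together with (21), this shows that

$$\|(x_k+r_k)\pm(x_l+r_l)\|^2\le\|x_k\pm x_l\|^2+\frac Sn\le\Big(1+\frac2n\Big)\|x_k\pm x_l\|^2.$$

The inequality between the outer terms also holds when $k=l$, by (21), and trivially when $k,l<m$. Since $\rho^2(1+2/n)\le1$, Lemma 2.4 provides the required $T$.

By (19), $x_1,\ldots,x_n$ are the iterates (1) for this $T$. As $T0=0$, the mapping is admissible and $y_n=0$. Finally, (20) gives

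$$\mathcal E_n\ge\|x_n\|\ge\frac{c\gamma_n\sqrt L}n\ge cL^{-1/2}\ge c\,n^{-1/3}(\log n)^{-1/6}.$$

The Borel–Cantelli lemma proves (ii). □

## 4. Applications

Let $H_1$ and $H_2$ be real Hilbert spaces. Consider a maximal monotone operator $B$ on $H_1$, a nonexpansive $T:H_2\to H_2$, a nonzero bounded linear operator $A:H_1\to H_2$, and a step size $0<\lambda\le1/\|A\|^2$. We call $(A,B,T,\lambda)$ *consistent* if

$$\Omega=B^{-1}0\cap A^{-1}F(T)\ne\emptyset.$$

Write $J_\lambda=(I+\lambda B)^{-1}$. By [16], as recalled in [1, Lemmas 2.4 and 2.5], for consistent data the mapping

$$S=J_\lambda(I-\lambda A^*(I-T)A)$$

is nonexpansive and $F(S)=\Omega$.

For the coefficients in (1) and a constant step size, the next theorem replaces the hypothesis $u_n\to u$ of [1, Theorem 3.1] by a much weaker one.

**Theorem 4.1.** *Let $\{u_n\}\subset H_1$ be relatively compact and satisfy (3). For all consistent data, the sequence*

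$$x_1=u_1,\qquad x_{n+1}=\frac1{n+1}u_{n+1}+\frac n{n+1}J_\lambda(I-\lambda A^*(I-T)A)x_n\tag{24}$$

*converges strongly to $P_\Omega u$.*

**Proof.** After rescaling, $\|u_k-u\|\le1$ and $\operatorname{dist}(u,\Omega)\le1$. Theorem 3.4(ii), applied to $S$, gives $x_n-y_n\to0$. Wittmann's theorem gives $y_n\to P_\Omega u$. □

For example, let $u_n=u+\mu(n)v$, where $\mu$ is the Möbius function. Davenport [8] proved that $\max_{|\zeta|=1}|\sum_{k\le n}\mu(k)\zeta^k|=O(n(\log n)^{-r})$ for every $r>0$. Hence (24) converges to $P_\Omega u$, and Theorem 3.4(i) gives $\|x_n-y_n\|=O((\log n)^{-r})$ for every $r>0$.

We also obtain a nonlinear theorem of Wiener–Wintner type, in which the exceptional set does not depend on the problem.

**Theorem 4.2.** *Let $\tau$ be a weakly mixing measure preserving transformation of a probability space. Let $f$ be a measurable $H_1$-valued function with relatively compact range and mean $u$. For every $\omega$ in a single set of full measure, the sequence (24) with $u_n=f(\tau^n\omega)$ converges strongly to $P_\Omega u$ for all consistent data.*

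**Proof.** For bounded scalar $g$ of mean zero, Bourgain's uniform Wiener–Wintner theorem [5] (see also [2]) states that $\max_{|\zeta|=1}|\frac1n\sum_{k\le n}\zeta^kg(\tau^k\omega)|\to0$ almost everywhere. Apply it to the countably many coordinates of $f-u$ in an orthonormal basis of the closed span of its range. By relative compactness, the finite coordinate sums approximate $f-u$ uniformly. Thus (3) holds almost everywhere, and Theorem 4.1 applies. □

The last theorem allows the constraints and the anchors to be built from the same sample.

**Theorem 4.3.** *Let $u_n-u$ be as in Theorem 3.5(i), and let $\{y_n\}$ be generated by (24) with constant anchor $u$. Almost surely, for all large $n$,*

$$\|x_n-y_n\|\le C_d(\log n/n)^{1/3}$$

*simultaneously for all consistent data with $\operatorname{dist}(u,\Omega)\le1$. If $H_1=H_2$ is infinite-dimensional, the exponent $1/3$ cannot be increased.*

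**Proof.** Apply Theorem 3.5(i) to $S$. For $A=I$, $B=0$ and $\lambda=1$ we have $S=T$, so optimality follows from Theorem 3.5(ii). □
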